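\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\newtheorem{xmpl}[thrm]{Example}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\title[Uniform convergence of superdifferential descent]{Uniform convergence of superdifferential descent for differential inclusions with Jacobian oscillation less than two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper studies Fominyh's superdifferential descent method for a differential inclusion $\dot x\in f(x,U)$ with boundary conditions and a phase constraint surface. It is shown that the hypotheses of the known convergence theorem force $f$ to be affine in $x$. Under a mild condition on the surface, the stationarity measure of the same method is proved to tend to zero whenever the Jacobians $f_x(\cdot,u)$ oscillate by less than $2$. Any bounded Jacobians meet this bound after a change of the time unit. Nothing is assumed about switchings, level sets or step lengths. The number of steps needed for a given accuracy is bounded uniformly on level sets, and this fails for oscillation $2$. For convex right-hand sides, sufficiently smooth data, regular solutions and a small initial residual, the method approaches the solution set. The residual is then $O(1/k)$, which is optimal in the worst case, and it decays geometrically if there is no surface. Examples are given.
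\end{abstract}
\maketitle

\section{Introduction}
Sliding modes of discontinuous systems lead to the problem of finding a trajectory of a differential inclusion that has prescribed boundary values and stays on a given surface \cite{Utkin}. In paper \cite{F} Fominyh treats the trajectory $x$ and its velocity $z$ as independent unknowns. He minimizes a nonsmooth residual $I(x,z)$ by steepest descent in $L^2$ with exact line search. His main theorem (Section 8 of the arXiv version, to which we refer throughout) states that the rate of steepest descent $\Psi$ tends to zero along the iterates. It assumes that
\begin{enumerate}
\item[(i)] every iterate has finitely many switchings of active functions;
\item[(ii)] the initial level set of $I$ is bounded;
\item[(iii)] the steps are shorter than a fixed number;
\item[(iv)] the smooth branches of $I$ have Lipschitz gradients on a ball in $L^2$.
\end{enumerate}
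The theorem gives no rate and does not assert that a solution is approached. Moreover, (iv) forces every branch of the right-hand side to be affine (Lemma \ref{affine}).

Paper \cite{F2} extends the approach to quasidifferentiable support functions and proves ``weak'' convergence of a modified method in particular cases. In finite dimensions, line search methods for minima of smooth functions are justified in \cite{ACPT}, \cite{KL} by a local quadratic upper estimate. That argument carries over to $I$ when the branches are affine. For nonlinear branches the second-order term contains the integral of a product of three $L^2$ functions, which the $L^2$ norm does not control. Residual minimization for Cauchy problems is studied in \cite{AP}, and penalty terms for free-endpoint inclusions in \cite{DF}.

Here the method of \cite{F} is left unchanged. Theorem \ref{main} removes (i)--(iii). It replaces (iv) by two weaker requirements: the oscillation $\Delta$ of the Jacobians is less than $2$, and the surface satisfies condition (A2) below. It also bounds the number of steps and gives a rate for H\"older derivatives. Every problem with $C^1$ data and a right-hand side of linear growth is equivalent to one covered by this theorem (Remark \ref{scale}). Theorem \ref{sharp} shows that the bound on the number of steps fails for $\Delta=2$. Theorem \ref{sol} passes from stationarity to solutions, under convexity, further smoothness, a regularity condition and a small initial residual. For the Cauchy problem the last two restrictions are not needed.

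The main observation is that the velocity residual equals a component of the supergradient plus a bounded function. The troublesome cubic term can therefore be absorbed into the \emph{first-order} decrease. The passage from a gradient inequality to a rate goes back to Polyak \cite{Polyak}, our regularity condition is modelled on normality in optimal control \cite{Clarke}, and the zigzag in Theorem \ref{sharp} is akin to Wolfe's example \cite{Wolfe}.

\section{Basic definitions and notations}
The symbol $|\cdot|$ stands for the Euclidean norm and the corresponding operator norm, $\mathbf e_1,\dots,\mathbf e_n$ for the standard basis of $R^n$, and $E$ for the identity matrix. The support function of a set $F$ is $c(F,\psi)=\sup_{a\in F}\la a,\psi\ra$. The norms of $L^2$, $L^1$ and $L^\infty$ on $[0,T]$ are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. We work in the Hilbert space $H=L^2_n[0,T]\times L^2_n[0,T]$, which contains the piecewise continuous pairs used in \cite{F}. The one-sided derivative of $I$ at $v$ in the direction $g$ is $I'(v;g)$, and
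$$\Psi(v)=\inf_{\|g\|=1}I'(v;g).$$
Pointwise relations hold almost everywhere, and the argument $t$ is usually omitted. The positive constants $c$, $C$ may change from line to line.

\section{Statement of the problem}
A \emph{solution} is an absolutely continuous function $x:[0,T]\to R^n$ such that
\begin{equation}\label{P}
\begin{gathered}
\dot x\in F(x):=f(x,U),\qquad s(x(t))\equiv0,\\
x(0)=x_0,\qquad x_j(T)=x_{Tj},\quad j\in J.
\end{gathered}
\end{equation}
Here $U$ is a compact metric space, $J\subset\{1,\dots,n\}$, and $s:R^n\to R^m$ is of class $C^1$. The value $m=0$ means that there is no surface. Put $\sigma=\frac12|s|^2$. Our standing assumptions are:
\begin{enumerate}
\item[(A1)] $f$ and $f_x$ are continuous on $R^n\times U$, and $K=\sup|f_x|<\infty$;
\item[(A2)] $\nabla\sigma$ is the sum of a Lipschitz map and a bounded continuous map.
\end{enumerate}
The \emph{Jacobian oscillation} is
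$$\Delta=\sup\{|f_x(a,u)-f_x(b,u)|:\ a,b\in R^n,\ u\in U\}.$$
For rates we use the following condition, where $0<\theta\le1$:
\begin{enumerate}
\item[(H$_\theta$)] the maps $f_x(\cdot,u)$ and the bounded summand in (A2) are $\theta$-H\"older with a common constant.
\end{enumerate}

In \cite{F} the set $F(x)$ is the product of the segments $A_ix+\sum_j\overline a_{ij}\co\{f_{i,j_p}(x)\}_p$. Choosing one function in each of these convex hulls gives a \emph{branch} $g_l:R^n\to R^n$, and $F(x)=\co\{g_l(x)\}_l$. This is problem (\ref{P}) with a simplex $U$ and $f(x,u)=\sum_lu_lg_l(x)$.

\begin{rmrk}\label{scale}
The substitution $\tilde x(t)=x(\lambda t)$ replaces $T,f,\Delta$ by $T/\lambda,\lambda f,\lambda\Delta$. So under (A1) one has $\Delta<2$ in a suitable time unit.

More generally, suppose only that $f,f_x$ are continuous, $|f(x,u)|\le C(1+|x|)$ and $s\in C^1$. Gronwall's inequality confines the trajectories issuing from $x_0$ to a ball determined by $C,T,x_0$. Multiply $f$ and $s$ by a smooth compactly supported function with values in $[0,1]$ that equals $1$ on this ball. The solutions do not change, and (A1), (A2) now hold. In both cases the method is applied to the transformed problem.
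\end{rmrk}

\section{Reduction to a variational problem}
With a point $v=(x,z)\in H$ associate
$$y(t)=x_0+\int_0^tz(\tau)\,d\tau,\qquad d=x-y,\qquad \kappa=\sum_{j\in J}(y_j(T)-x_{Tj})\mathbf e_j.$$
The functional of \cite{F} is
\begin{equation}\label{I}
I(v)=\tfrac12\big(\|\dist(z,F(x))\|^2+\|s(x)\|^2+\|d\|^2+|\kappa|^2\big).
\end{equation}
Its zero set $Z$ consists of the pairs $(x^*,\dot x^*)$ where $x^*$ is a solution.

\begin{lmm}\label{level}
The functional $I$ is finite and continuous on $H$, and every level set $\{I\le I_0\}$ is bounded.
\end{lmm}
\begin{proof}
The function $\dist(z,F(x))$ is Lipschitz and $\nabla\sigma$ has linear growth. Hence $\ell(x,z)=\frac12\dist^2(z,F(x))+\sigma(x)$ satisfies
\begin{equation}\label{ell}
|\ell(a)-\ell(b)|\le C(1+|a|+|b|)|a-b|,
\end{equation}
which gives finiteness and continuity. Further,
$$|\dot y|=|z|\le\dist(z,F(x))+C(1+|d|+|y|).$$
On a level set Gronwall's inequality bounds $\|y\|_\infty$, and therefore also $\|x\|$ and $\|z\|$.
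\end{proof}

The next lemma, in which (A1) and (A2) are not assumed, determines the scope of hypothesis (iv). The concentration argument is standard for superposition operators \cite{AZ}.

\begin{lmm}\label{affine}
Let $g,s\in C^1$ and consider (\ref{I}) with $F(x)=\{g(x)\}$. Suppose that its gradient is Lipschitz, in the norm of $H$, on the continuous functions of a ball centered at the origin. Then $g$ is affine and $\nabla\sigma$ is Lipschitz.
\end{lmm}
\begin{proof}
Up to a continuous affine operator on $H$, the gradient is the superposition with
$$N(x,z)=\big(\nabla\sigma(x)-g_x(x)^\top(z-g(x)),\ z-g(x)\big).$$
So this superposition is Lipschitz with some constant $L$. Apply this to $a\chi$ and $b\chi$, where $a,b\in R^{2n}$ and $\chi$ is continuous with values in $[0,1]$ and small support. Letting $\chi$ tend to the indicator of a short interval, we get $|N(a)-N(b)|\le L|a-b|$. Take $a=(x,z)$, $b=(\tilde x,z)$ and let $|z|\to\infty$ in all directions. This yields $g_x(x)=g_x(\tilde x)$. Thus $g$ is affine, and then $\nabla\sigma$ is Lipschitz together with $N$.
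\end{proof}

Consequently, the hypotheses of \cite{F} imply (A1), (A2), (H$_1$) and $\Delta=0$.

\section{The superdifferential descent direction of the functional $I(x,z)$}
Put $p(t)=\int_t^Td(\tau)\,d\tau-\kappa$, so that
\begin{equation}\label{p}
\dot p=-d,\qquad p(T)=-\kappa,\qquad \|p\|_\infty\le\sqrt{2(1+T)I(v)}.
\end{equation}
Let $U(t)$ be the set of minimizers of $|z(t)-f(x(t),u)|$ over $U$. For $u\in U(t)$ define $r=z-f(x,u)$ and $w(t,u)=(w_1,w_2)$ by
\begin{equation}\label{w}
w_1=d+\nabla\sigma(x)-f_x(x,u)^\top r,\qquad w_2=r-p.
\end{equation}
Choose a measurable $u(t)\in U(t)$ maximizing $|w(t,u)|$; see \cite[Sect.~8.2]{AF} for its existence. From now on $r$ and $w$ correspond to any such choice. Then $w\in H$, and $\|w\|$ is bounded on level sets of $I$.

\begin{lmm}\label{dir}
For all $v,g\in H$ one has
$$I'(v;g)=\int_0^T\min_{u\in U(t)}\la w(t,u),g(t)\ra\,dt,\qquad\Psi(v)=-\|w\|.$$
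If $w\ne0$, then $-w/\|w\|$ is a steepest descent direction.
\end{lmm}
\begin{proof}
Danskin's formula for the derivative of a minimum applies to
$$\ell(x,z)=\min_{u\in U}\tfrac12|z-f(x,u)|^2+\sigma(x).$$
By (\ref{ell}) and dominated convergence we may differentiate under the integral sign. Integration by parts shows that the gradient of $\frac12(\|d\|^2+|\kappa|^2)$ is $(d,-p)$. This proves the first formula. By the choice of $u(t)$ it gives $I'(v;g)\ge-\|w\|\|g\|$, with equality for $g=-w$.
\end{proof}

Thus the superdifferential at time $t$ is $\co\{w(t,u):u\in U(t)\}$. Its elements of largest norm are extreme points, so our directions are those of \cite{F}.

\begin{lmm}\label{unif}
Let $\phi$ be a bounded continuous vector or matrix function on $R^n\times U$, and let $M>0$. Denote by $\Omega_\phi(\tau)$ the supremum of $\|\phi(x+h,u)-\phi(x,u)\|$ over $\|x\|\le M$, $\|h\|\le\tau$ and measurable $u(\cdot)$. Then $\Omega_\phi(\tau)\to0$ as $\tau\downarrow0$. If $\phi(\cdot,u)$ is $\theta$-H\"older uniformly in $u$, then $\Omega_\phi(\tau)\le C\tau^\theta$.
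\end{lmm}
\begin{proof}
Fix $L>0$. The set where $|x|>L$ or $|h|>\sqrt\tau$ has measure at most $M^2/L^2+\tau$. Outside it the difference tends to zero uniformly as $\tau\downarrow0$, by uniform continuity on compact sets. So $\limsup_{\tau\downarrow0}\Omega_\phi(\tau)\le2M\sup|\phi|/L$, and $L$ is arbitrary. The last assertion follows from $\||h|^\theta\|\le T^{(1-\theta)/2}\|h\|^\theta$.
\end{proof}

\begin{lmm}\label{desc}
For every $I_0>0$ there is a function $\Omega$, tending to zero at $0$, such that for $I(v)\le I_0$, $\alpha\ge0$ and $\tau=\alpha\|w\|$ one has
\begin{equation}\label{D}
I(v-\alpha w)\le I(v)-\Big(1-\frac\Delta2\Big)\tau\|w\|+\tau\Omega(\tau).
\end{equation}
Under {\rm(H$_\theta$)} one has $\Omega(\tau)\le\Lambda\tau^\theta$ for $\tau\le1$, with a constant $\Lambda$.
\end{lmm}
\begin{proof}
Use Lemma \ref{unif} with $M$ bounding the level set. Put $h=-\alpha w_1$ and
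\begin{align*}
\rho&=f(x+h,u)-f(x,u)-f_x(x,u)h\\
&=\int_0^1\big(f_x(x+\lambda h,u)-f_x(x,u)\big)h\,d\lambda.
\end{align*}
This remainder has two estimates:
$$\|\rho\|\le\Delta\alpha\|w_1\|,\qquad\|\rho\|_1\le\tau\Omega_{f_x}(\tau).$$
Since $r=w_2+p$, we may use the first against $w_2$ and the second against $p$:
\begin{equation}\label{key}
\begin{aligned}
\Big|\int_0^T\la r,\rho\ra\,dt\Big|&\le\Delta\alpha\|w_1\|\|w_2\|+\|p\|_\infty\tau\Omega_{f_x}(\tau)\\
&\le\frac\Delta2\tau\|w\|+C\tau\Omega_{f_x}(\tau).
\end{aligned}
\end{equation}
Keeping the old $u(t)$ at the new point gives $\dist(z-\alpha w_2,F(x+h))\le|r+b|$, where
$$b=-\alpha w_2-f_x(x,u)h-\rho,\qquad\|b\|\le(1+K)\tau.$$
Hence the first summand of $I$ increases by at most
$$\int_0^T\la r,-\alpha w_2-f_x(x,u)h\ra\,dt-\int_0^T\la r,\rho\ra\,dt+C\tau^2.$$
If $\phi$ is the bounded summand in (A2), the other three summands together increase by at most
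$$\int_0^T\big(\la\nabla\sigma(x)+d,h\ra+\alpha\la p,w_2\ra\big)dt+\tau\Omega_\phi(\tau)+C\tau^2.$$
By (\ref{w}) the terms linear in $\alpha$ add up to $-\alpha\|w\|^2=-\tau\|w\|$. Now (\ref{key}) gives (\ref{D}) with $\Omega(\tau)=C(\tau+\Omega_{f_x}(\tau)+\Omega_\phi(\tau))$.
\end{proof}

\section{On the convergence of the method}
Fix $\hat\alpha\in[1,\infty]$ and $v_{(1)}\in H$. Let $w_{(k)}$ be the function (\ref{w}) at $v_{(k)}$, and put
\begin{equation}\label{M}
v_{(k+1)}=v_{(k)}-\alpha_kw_{(k)},\qquad \alpha_k\in\mathop{\rm argmin}_{0\le\alpha\le\hat\alpha}I(v_{(k)}-\alpha w_{(k)}).
\end{equation}
A finite minimizer exists by Lemma \ref{level}. The case $\hat\alpha=\infty$ is the method of \cite{F}. We write $I_k=I(v_{(k)})$ and $\Psi_k=\Psi(v_{(k)})$.

\begin{thrm}\label{main}
Assume {\rm(A1)}, {\rm(A2)} and $\Delta<2$, and let $I_0>0$.

{\rm a)} For every $\varepsilon>0$ there is a number $N$, depending only on the problem, $I_0$ and $\varepsilon$, such that every sequence (\ref{M}) with $I_1\le I_0$ has at most $N$ indices with $|\Psi_k|\ge\varepsilon$. In particular, $\Psi_k\to0$ for every initial point.

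{\rm b)} Under {\rm(H$_\theta$)} there is $c>0$, depending only on the problem and $I_0$, such that for all these sequences
\begin{equation}\label{rate}
I_{k+1}\le I_k-c|\Psi_k|^{1+1/\theta}.
\end{equation}
Hence $\sum_k|\Psi_k|^{1+1/\theta}\le I_0/c$ and $\min_{j\le k}|\Psi_j|=o(k^{-\theta/(1+\theta)})$.
\end{thrm}
\begin{proof}
All iterates lie in $\{I\le I_0\}$. Put $\beta=1-\Delta/2>0$.

a) Choose $\tau\in(0,\varepsilon]$ with $\Omega(\tau)\le\beta\varepsilon/2$. If $\|w_{(k)}\|\ge\varepsilon$, the step $\alpha=\tau/\|w_{(k)}\|\le1$ is admissible in (\ref{M}). By (\ref{D}), $I_{k+1}\le I_k-\beta\varepsilon\tau/2$. As $I\ge0$, this happens at most $2I_0/(\beta\varepsilon\tau)$ times.

b) Let $W\ge1$ bound $\|w\|$ on the level set. Choose $c_1>0$ with $c_1W^{1/\theta}\le1$ and $\Lambda c_1^\theta\le\beta/2$. Then $\tau=c_1\|w_{(k)}\|^{1/\theta}$ satisfies $\tau\le\min\{1,\|w_{(k)}\|\}$ and $\Omega(\tau)\le\beta\|w_{(k)}\|/2$. So (\ref{D}) gives (\ref{rate}) with $c=\beta c_1/2$. Summation bounds the series. Its part over $k/2\le j\le k$ tends to zero, which gives the last assertion.
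\end{proof}

By Lemma \ref{affine} this contains the theorem of \cite{F}, and under the hypotheses of that theorem it yields $\sum\Psi_k^2<\infty$. We now show that $\Delta<2$ cannot be relaxed to $\Delta\le2$, even for a scalar analytic equation.

\begin{thrm}\label{sharp}
Consider the problem
$$\dot x=f(x)=1-\sqrt{1+x^2},\qquad x(0)=0,\qquad T=1,$$
with $m=0$ and $J=\emptyset$. It satisfies {\rm(A1)}, {\rm(A2)}, {\rm(H$_1$)} and $\Delta=2$. For every $N$ there is an initial point, with continuous $x$ and piecewise constant $z$, such that $1/4\le I_k\le1$ and $|\Psi_k|\ge1$ for all $k\le N$.
\end{thrm}
\begin{proof}
The derivative $f'$ is Lipschitz with range $(-1,1)$, which gives the first assertion. Let $\varphi$ equal $L$ on $[0,L^{-2})$ and $0$ elsewhere, so that $\|\varphi\|=1$ and $\|\varphi\|_1=1/L$. Below $o(1)$ refers to $L\to\infty$, and for functions to the $L^2$ norm.

Let $v=(a\varphi,b\varphi)+o(1)$ with bounded numbers $a,b$. Then $y\to0$ uniformly and $d=a\varphi+o(1)$. Since $f$ is Lipschitz, $f(0)=0$ and $0\le f(x)+|x|\le1$, we also have $f(x)=-|a|\varphi+o(1)$. Therefore
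\begin{equation}\label{blow}
I(v)=\tfrac12\big((b+|a|)^2+a^2\big)+o(1).
\end{equation}
For $a=0$, $b=1$, formulas (\ref{w}) give in addition
\begin{equation}\label{bloww}
w=(-f'(x)\varphi,\varphi)+o(1).
\end{equation}

Take $z_{(1)}=\varphi$. Take a continuous $x_{(1)}$ with values in $[0,\sqrt L]$, equal to $\sqrt L$ on $[0,L^{-2}]$ and to $0$ on $[2L^{-2},1]$. We claim that for each fixed $k$, with $\epsilon_k=(-1)^{k-1}$,
\begin{equation}\label{claim}
v_{(k)}=(0,\varphi)+o(1),\qquad w_{(k)}=(\epsilon_k\varphi,\varphi)+o(1).
\end{equation}
For $k=1$ this follows from $\|x_{(1)}\|^2\le2/L$ and (\ref{bloww}).

Suppose that (\ref{claim}) holds for $k$. Then $\|w_{(k)}\|\to\sqrt2$, so $\alpha_k$ stays bounded by Lemma \ref{level}. By (\ref{blow}), $I_k=\frac12+o(1)$ and $I_{k+1}=\frac12(1+\alpha_k^2)+o(1)$. Since $I_{k+1}\le I_k$, we get $\alpha_k\to0$, which proves the first relation for $k+1$.

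By Lemma \ref{dir}, $I$ is Gateaux differentiable here, and $0<\alpha_k<\hat\alpha$ for large $L$. Hence $w_{(k+1)}$ is orthogonal to $w_{(k)}$. With $\vartheta=-f'(x_{(k+1)})$, relation (\ref{bloww}) turns this into $\int_0^1(1+\epsilon_k\vartheta)\varphi^2dt\to0$. As $|\vartheta|\le1$,
$$\|(\vartheta+\epsilon_k)\varphi\|^2=\int_0^1(1+\epsilon_k\vartheta)^2\varphi^2dt\le2\int_0^1(1+\epsilon_k\vartheta)\varphi^2dt\to0.$$
This proves (\ref{claim}) for $k+1$. Thus $I_k\to1/2$ and $|\Psi_k|\to\sqrt2$ for each $k\le N$, and it remains to take $L$ large.
\end{proof}

\begin{rmrk}
Theorem \ref{sharp} rules out any bound on the number of steps that is uniform on a level set. We do not know whether $\Psi_k\to0$ can fail for an individual sequence when $\Delta\ge2$.
\end{rmrk}

\section{On the convergence to a solution of the problem}
In this section the sets $F(x)$ are convex, as in \cite{F}, and we assume:
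\begin{enumerate}
\item[(S)] $s\in C^2$, its first and second derivatives are bounded, and
$$\la\nabla\sigma(a)-\nabla\sigma(b),a-b\ra\ge-\tfrac12|a-b|^2\quad\text{for all }a,b\in R^n.$$
\end{enumerate}
Affine maps satisfy (S). So does any $C^2$ map after the cut-off of Remark \ref{scale} and multiplication by a small constant.

Where $s_x(x)$ has rank $m$, let $\Pi(x)$ be the orthogonal projection onto $\ker s_x(x)$, and let $\Pi_x(x)[a]$ be its derivative in the direction $a$. For $m=0$ we have $\Pi=E$. Put $R_J={\rm span}\{\mathbf e_j:j\in J\}$. Given a solution $x^*$, denote by $\Gamma(t,q)$ the set of all vectors
$$\Pi(x^*)f_x(x^*,u)^\top\psi-\Pi_x(x^*)[f(x^*,u)]\psi,$$
evaluated at time $t$, where $u\in U$ and $\psi\in R^n$ satisfy
\begin{equation}\label{max}
\Pi(x^*)\psi=q,\qquad\la\psi,f(x^*,u)\ra=\la\psi,\dot x^*\ra=c(F(x^*),\psi).
\end{equation}

\begin{dfntn}
A solution $x^*$ is \emph{regular} if
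\begin{enumerate}
\item[(R1)] $0$ is an interior point of $s_x(x^*(t))F(x^*(t))\subset R^m$ for all $t\in[0,T]$;
\item[(R2)] $s$ is affine, or $J=\{1,\dots,n\}$, or $\Pi(x^*(T))$ is injective on $R_J$;
\item[(R3)] no absolutely continuous function $q$ satisfies both $-\dot q\in\co\Gamma(t,q)$ and $0\ne q(T)\in\Pi(x^*(T))R_J$.
\end{enumerate}
\end{dfntn}

Condition (R1) says that the admissible velocities point to all sides of the surface. It implies that $s_x(x^*)$ has rank $m$. Condition (R3) is a normality condition for the motion on the surface. If $J=\emptyset$, regularity reduces to (R1), and if $m=0$ it reduces to (R3). If both hold, every solution is regular.

For any solution $x^*$ and $v\in H$ put $\eta=\|y-x^*\|_\infty+\sqrt{I(v)}$. Since $\nabla\sigma(x^*)=0$, formulas (\ref{w}) give
$$x-x^*+\nabla\sigma(x)-\nabla\sigma(x^*)=w_1+f_x(x,u)^\top(w_2+p)+y-x^*.$$
By (S) and (\ref{p}) we obtain the pointwise estimate
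\begin{equation}\label{pt}
|x-x^*|+|d|\le C(|w|+\eta).
\end{equation}

\begin{lmm}\label{loj}
Let $x^*$ be a regular solution. There are $\eta_0,C>0$ such that $\eta\le\eta_0$ implies $I(v)\le C\|w\|$. If $m=0$, it implies $I(v)\le C\|w\|^2$.
\end{lmm}
\begin{proof}
Throughout, $\eta\le1$ is small, the constants do not depend on $v$, and $I=I(v)$. Note that
\begin{equation}\label{z}
|z-f(y,u)|\le|r|+K|d|,\qquad|z|\le C(1+|r|+|d|).
\end{equation}
Introduce the function $G=c(F(x^*),r)-\la r,\dot x^*\ra\ge0$. Since $f(x,u)$ is the projection of $z$ onto the convex set $F(x)$,
\begin{equation}\label{proj}
\la r,f(x,u)\ra=c(F(x),r)\ge c(F(x^*),r)-K|r||x-x^*|.
\end{equation}
Put $q=\Pi(y)p$, so that $q(T)=-\Pi(y(T))\kappa$.

1) \emph{A test direction.} With the right inverse $s_x^+=s_x^\top(s_xs_x^\top)^{-1}$ set
$$\zeta=s_x^+(y)\big(s(y)-s_x(y)(y-x^*)\big).$$
If $s$ is affine or $m=0$, then $\zeta=0$. In general $\zeta(0)=0$ and $|\zeta|\le C|y-x^*|^2$. Because $s_x(x^*)\dot x^*=0$, the time derivative of $s(y)-s_x(y)(y-x^*)$ equals
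$$(s_x(y)-s_x(x^*))\dot x^*-s_{xx}(y)[z,y-x^*].$$
Hence $|\dot\zeta|\le C\eta(1+|z|)$. The direction $g=(x-x^*+\zeta,\ z-\dot x^*+\dot\zeta)$ thus has $\|g\|\le C$. Integration by parts gives
\begin{equation}\label{test}
\begin{aligned}
\la w,g\ra_H={}&\|d\|^2+|\kappa|^2+\la\kappa,\zeta(T)\ra\\
&+\int_0^T\big(\la s(x),s_x(x)g_1\ra+\la r,g_2-f_x(x,u)g_1\ra\big)dt.
\end{aligned}
\end{equation}
We estimate the last three terms.

First, $|\la\kappa,\zeta(T)\ra|\le C\eta(I+|q(T)|)$. Indeed, in the three cases of (R2) one has, respectively, $\zeta=0$, $|\zeta(T)|\le C|\kappa|^2$ and $|\kappa|\le C|q(T)|$.

Second, $s_x(y)(y-x^*+\zeta)=s(y)$, and so
$$s_x(x)g_1-s(x)=\big(s(y)-s(x)+s_x(x)d\big)+(s_x(x)-s_x(y))(y-x^*+\zeta).$$
By (S) the norm of this vector is at most $C|d|\min\{1,|d|\}+C\eta|d|$, which by (\ref{pt}) is at most $C(|w|+\eta|d|)$. Therefore
$$\int_0^T\la s(x),s_x(x)g_1\ra\,dt\ge\|s(x)\|^2-C\|w\|-C\eta I.$$

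Third, by (\ref{proj}), (\ref{pt}) and (\ref{z}),
$$\la r,g_2-f_x(x,u)g_1\ra\ge|r|^2+G-C|r|\big(|w|+\eta+\eta|r|+\eta|d|\big).$$
Substituting the three estimates into (\ref{test}), we obtain
\begin{equation}\label{e1}
2I+\|G\|_1\le C\|w\|+C\eta\big(I+\|r\|_1+|q(T)|\big).
\end{equation}

2) \emph{The normal component of $r$.} The functions $\psi\mapsto c(F(x^*(t))-\dot x^*(t),\psi)$ are Lipschitz uniformly in $t$. By (R1) and compactness of $[0,T]$ there is $\gamma>0$ such that their values at $s_x(x^*)^\top\mu$ are at least $2\gamma|\mu|$ for all $\mu\in R^m$. For small $\eta$ their values at $s_x(y)^\top\mu$ are then at least $\gamma|\mu|$. Writing $r=\Pi(y)r+s_x(y)^\top\mu$, we get $G\ge\gamma|\mu|-C|\Pi(y)r|$. As $\Pi(y)r=q+\Pi(y)w_2$,
\begin{equation}\label{e2}
|r|\le C(|q|+|w|+G).
\end{equation}

3) \emph{The tangential component.} We have $-\dot q=\Pi(y)d-\Pi_x(y)[z]p$. Express $d$ and $p$ from (\ref{w}) and use $\Pi(y)s_x(y)^\top=0$. This gives
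\begin{equation}\label{adj}
-\dot q=\Pi(y)f_x(x,u)^\top r-\Pi_x(y)[f(y,u)]r+\mathcal E,
\end{equation}
where
\begin{align*}
\mathcal E={}&\Pi(y)\big(w_1-(s_x(x)-s_x(y))^\top s(x)\big)\\
&+\Pi_x(y)[f(y,u)]w_2-\Pi_x(y)[z-f(y,u)]p.
\end{align*}
By (S), (\ref{p}) and (\ref{z}), $\|\mathcal E\|_1\le C(\|w\|+I)$. Relations (\ref{e2}), (\ref{adj}) and Gronwall's inequality yield
\begin{equation}\label{e3}
\|q\|_\infty+\|r\|_1\le C\big(|q(T)|+\|w\|+\|G\|_1+I\big).
\end{equation}
Insert this into (\ref{e1}). For small $\eta$ the terms $I$ and $\|G\|_1$ are absorbed on the left, and
\begin{equation}\label{e4}
I+\|G\|_1\le C\|w\|+C\eta|q(T)|.
\end{equation}

4) \emph{The endpoint.} We claim that $|q(T)|\le C\|w\|$ for small $\eta$. Otherwise there are points $v^i$ with $\eta_i\to0$, $\lambda_i:=|q^i(T)|>0$ and $\|w^i\|=o(\lambda_i)$. By (\ref{e4}) the functions $w^i/\lambda_i$, $G^i/\lambda_i$ and $\mathcal E^i/\lambda_i$ tend to zero in $L^1$. By (\ref{e3}) the functions $q^i/\lambda_i$ are uniformly bounded. By (\ref{e2}) and (\ref{adj}) their derivatives are uniformly integrable.

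Use the Arzel\`a--Ascoli and Dunford--Pettis theorems to pass to a subsequence along which $q^i/\lambda_i\to\bar q$ uniformly and $\dot q^i/\lambda_i\to\dot{\bar q}$ weakly in $L^1$. We may also assume that $x^i\to x^*$ and that the three $L^1$-null sequences tend to zero almost everywhere.

For almost every $t$ the sequence $r^i(t)/\lambda_i$ is bounded by (\ref{e2}). Every cluster point $(\psi,u)$ of $(r^i(t)/\lambda_i,u^i(t))$ satisfies (\ref{max}) with $q=\bar q(t)$. This follows from $\Pi(y)r=q+\Pi(y)w_2$, from $G^i/\lambda_i\to0$ and from the equality in (\ref{proj}). So by (\ref{adj}) the cluster points of the bounded sequence $-\dot q^i(t)/\lambda_i$ form a compact subset of $\Gamma(t,\bar q(t))$. Mazur's lemma now gives $-\dot{\bar q}\in\co\Gamma(t,\bar q)$.

Finally, the unit vector $\bar q(T)=-\lim\Pi(y^i(T))\kappa^i/\lambda_i$ belongs to $\Pi(x^*(T))R_J$. In the first case of (R2) this is because $\Pi$ is constant, in the second because $\Pi(x^*(T))\bar q(T)=\bar q(T)$, and in the third because $\kappa^i/\lambda_i$ is bounded. This contradicts (R3) and proves the claim.

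Now (\ref{e4}) gives $I\le C\|w\|$, and (\ref{e3}) gives $\|q\|_\infty\le C\|w\|$. If $m=0$, then $p=q$. By (\ref{p}) and (\ref{w}), each of $|\kappa|$, $\|r\|$, $\|d\|$ is then at most $C\|w\|$, and so $I\le C\|w\|^2$.
\end{proof}

\begin{thrm}\label{sol}
Assume {\rm(A1)}, {\rm(A2)}, {\rm(S)} and $\Delta<2$, and let the sets $F(x)$ be convex. Suppose that problem (\ref{P}) is solvable and all its solutions are regular. Then there is $\delta>0$ such that the following holds for every sequence (\ref{M}) with $I_1\le\delta$.

{\rm a)} $I_k\to0$, and the uniform distance from $y_{(k)}$ to the set of solutions tends to zero.

{\rm b)} Under {\rm(H$_1$)} one has $I_k\le C/k$.

{\rm c)} Under {\rm(H$_1$)} and $m=0$ one has $I_k\le C\varrho^{2k}$ and $\dist_H(v_{(k)},Z)\le C\varrho^k$ with $\varrho<1$. If also $\hat\alpha<\infty$, then $\|v_{(k)}-v^*\|\le C\hat\alpha\varrho^k$ for some $v^*\in Z$.

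The constants $C,\varrho$ depend only on the problem and $\delta$. If $m=0$ and $J=\emptyset$, any $\delta>0$ may be taken.
\end{thrm}
\begin{proof}
First we show that if $I(v^i)\to0$, then a subsequence of $y^i$ converges uniformly to a solution. By Lemma \ref{level} we may assume that $z^i$ converges weakly. Then $y^i$ converges uniformly to some $x^*$, the weak limit is $\dot x^*$, and $x^i\to x^*$ in $L^2$. The boundary and surface conditions pass to the limit. Also
$$\|\dist(z^i,F(x^*))\|\le\|r^i\|+K\|x^i-x^*\|\to0.$$
The $L^2$ selections of $F(x^*(\cdot))$ form a closed convex set, which is weakly closed. Hence $\dot x^*\in F(x^*)$.

It follows that there are $\delta,C>0$ such that on $\{I\le\delta\}$
\begin{equation}\label{glob}
I\le C\|w\|,\qquad\text{and}\qquad I\le C\|w\|^2\ \text{ if }m=0.
\end{equation}
Indeed, otherwise there are points $v^i$ with $I(v^i)\le1/i$ that violate (\ref{glob}) for $C=i$. A subsequence as above then contradicts Lemma \ref{loj}.

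If $m=0$ and $J=\emptyset$, then
$$-\dot p=f_x(x,u)^\top(p+w_2)+w_1,\qquad p(T)=0.$$
So $\|p\|_\infty\le C\|w\|$, and by (\ref{w}) $I\le C\|w\|^2$ on all of $H$. In this case (\ref{glob}) holds for every $\delta$.

Part a) follows from (\ref{glob}), Theorem \ref{main}a) and the first paragraph. Under (H$_1$), relations (\ref{rate}) and (\ref{glob}) give $I_{k+1}\le I_k-cI_k^2$. So $1/I_{k+1}\ge1/I_k+c$ as long as $I_{k+1}>0$, which proves b).

For $m=0$ the same relations give $I_{k+1}\le\varrho^2I_k$ with some $\varrho<1$. By (\ref{rate}), $\|w_{(k)}\|\le C\sqrt{I_k}$. If $\hat\alpha<\infty$, it follows that
$$\sum_{j\ge k}\|v_{(j+1)}-v_{(j)}\|\le C\hat\alpha\sqrt{I_k}.$$
Thus the sequence converges at the stated rate, and its limit lies in $Z$ by continuity of $I$. Applying this with $\hat\alpha=1$ to an arbitrary initial point $v$ with $I(v)\le\delta$, we get $\dist_H(v,Z)\le C\sqrt{I(v)}$. This completes the proof of c) for every $\hat\alpha$.
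\end{proof}

Except for the Cauchy problem, $\delta$ comes from a compactness argument, and convergence to a solution from an arbitrary initial point is not claimed.

\section{Examples}
\begin{xmpl}
The first example of \cite{F} is
$$\dot x_1\in x_2+[-2,2](|x_1|+|x_2|),\qquad\dot x_2\in x_1+[-2,2](|x_1|+|x_2|),$$
with $s(x)=x_1$, $x(0)=(0,1)$ and $x(1)=(0,2)$. Its branches are linear, so $\Delta=0$. Every solution has $x_1\equiv0$ and $x_2>0$. Hence $\dot x_1=0$ is interior to $[-x_2,3x_2]$, and (R1), (R2) hold.

Suppose that $q=(0,q_2)$ violates (R3). Then (\ref{max}) forces $\psi=q$, so $|\dot q|\le K|q|$ and $q_2$ never vanishes. By (\ref{max}) again, $\dot x_2=2x_2$ throughout or $\dot x_2=-2x_2$ throughout. This contradicts $x_2(1)=2$. Thus all solutions are regular and Theorem \ref{sol}a), b) applies.
\end{xmpl}

\begin{xmpl}
Consider the sliding mode model that motivates \cite{F}:
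$$\dot x_i\in A_ix+[-a_i,a_i]\,|x|_1\ \ (i\le m),\qquad\dot x_i=A_ix\ \ (i>m),\qquad s(x)=Sx,$$
where $|x|_1=\sum_j|x_j|$. Let $B=(\mathbf e_1,\dots,\mathbf e_m)$, let $SB$ be invertible, and put $D=(SB)^{-1}SA$. Suppose that the problem is solvable, $x_0\ne0$, and $a_i>\max_j|D_{ij}|$ for $i\le m$.

By the equivalent control argument \cite{Utkin}, the relations $\dot x-Ax\in{\rm im}\,B$ and $S\dot x=0$ force $\dot x=(A-BD)x$. So the solution $x^*$ is unique and never vanishes. Condition (R3) may fail if $J\neq\emptyset$. Nevertheless, for every $J$ there is $\delta>0$ such that $I_1\le\delta$ implies
$$I_k\le Ck^{-1},\qquad\|x_{(k)}-x^*\|\le Ck^{-1/2},\qquad\|y_{(k)}-x^*\|_\infty\le Ck^{-1/4}.$$

To prove this, take $f_i(x,u)=A_ix+a_i\la u_i,x\ra$ with $u_i\in[-1,1]^n$ for $i\le m$, so that $\Delta=0$. Identity (\ref{test}) with $\zeta=0$ reads
$$\la w,g\ra_H=2I+\sum_{i\le m}\int_0^Tr_i\big(a_i\la u_i,x^*\ra+D_ix^*\big)dt.$$
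Since $r_i\la u_i,x\ra=|r_i||x|_1$, the $i$-th integrand is at least
$$|r_i|\big(a_i|x^*|_1-|D_ix^*|-2a_i|x-x^*|_1\big).$$
By (\ref{pt}) this is at least $|r_i|(\gamma-C\eta-C|w|)$ with some $\gamma>0$. Hence $I\le C\|w\|$ for small $\eta$, and $I_k\le C/k$ follows as in Theorem \ref{sol}.

Next put $\xi=y-x^*$ and $Q=E-B(SB)^{-1}S$. As $QB=0$,
$$Q\dot\xi=QA(\xi+d)+Qr,\qquad\xi=Q\xi+B(SB)^{-1}(Sx-Sd).$$
Gronwall's inequality gives $\|\xi\|\le C\sqrt I$. It remains to use $x-x^*=\xi+d$ and $\|\xi\|_\infty^2\le2\|\xi\|\|\dot\xi\|\le C\|\xi\|$.
\end{xmpl}

\begin{xmpl}
The bound $C/k$ in Theorem \ref{sol}b) cannot be improved uniformly in the initial point. Take $\dot x\in[-1,1]$, $s(x)=x$, $x_0=0$, $J=\emptyset$ and $T=\pi/2$. The only solution $x^*\equiv0$ is regular. We have $I\ge\tilde I:=\frac12(\|x\|^2+\|d\|^2)$, and $I=\tilde I$, $w=\nabla\tilde I$ whenever $\|z\|_\infty\le1$.

For odd $\omega$ the plane of pairs $(a\sin\omega t,b\cos\omega t)$ is invariant under $\nabla\tilde I$. On it $\nabla\tilde I$ acts by the matrix
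$$\mathcal M=\begin{pmatrix}2&-\omega^{-1}\\-\omega^{-1}&\omega^{-2}\end{pmatrix},\qquad\text{and}\qquad\tilde I=\frac\pi8\la\mathcal M(a,b),(a,b)\ra.$$
The eigenvalues $\lambda_1<\lambda_2$ satisfy $\lambda_1\lambda_2=\omega^{-2}$ and $2\le\lambda_2\le3$. Let $\nu_1,\nu_2$ be unit eigenvectors, and start from the classical worst point for steepest descent, $(a,b)=\frac12(\nu_1+\lambda_1\lambda_2^{-1}\nu_2)$.

Each exact step for $\tilde I$ equals $2/(\lambda_1+\lambda_2)<1$ and multiplies the two coordinates by $\pm\varrho$, where $\varrho=(\lambda_2-\lambda_1)/(\lambda_2+\lambda_1)$. Thus $|b|\le1$ at all steps, and these are also the iterates (\ref{M}) for $I$. Given $k$, choose an odd $\omega$ with $k\le\omega^2\le9k$. Then $I_1\le\delta$ for large $k$, $\lambda_1\ge1/(27k)$ and $\varrho\ge1-1/(2k)$. Therefore
$$I_k\ge\frac\pi{32}\lambda_1\varrho^{2k}\ge\frac\pi{3456\,k}.$$
\end{xmpl}

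\end{document}
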